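# Rotosolve in Two Inequalities: A Short Convergence Proof and the Correct Noise Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pramanik and Chandra state that randomized Rotosolve, run for $T$ iterations on $d$ parameters with evaluations of variance at most $\sigma^2$, reaches a mean squared gradient of $O(d/T)+d\sigma^2$. We derive the $O(d/T)$ rate from two elementary inequalities, under the same hypotheses and with a smaller constant. Our noise term is of order $d\sigma$. This change is forced: the stated term $d\sigma^2$ is false, and a one-qubit example shows that ours is optimal up to a constant factor. The same inequalities give the stated logarithmic iteration count under a local Polyak–Łojasiewicz (PL) condition.

## I. Introduction

Rotosolve [2]–[5] trains a parametrized quantum circuit by fitting a sinusoid along one coordinate and moving to its minimum. Lai et al. [6] observed that it performs well with many measurement shots and can fail with few. Pramanik and Chandra [1] then stated explicit convergence rates. Their main result, [1, Theorem 1], is the subject of this paper.

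**That theorem cannot be proved as printed, because its noise term is incorrect.** We give a short proof that retains its hypotheses, its iteration count and its entire noiseless case, and that has the best possible order in the noise.

Several works study a single noisy update. Endo et al. [7] estimate its loss perturbatively. Pedrielli et al. [8] compute the leading bias of the fitted minimum and identify directions of small curvature as a source of instability. Ai et al. [9, Proposition 2] bound the loss quadratically in the fitting error when the amplitude is large, and linearly when it is small. Our counterexamples show that the linear regime can keep the expected squared gradient large at every iteration. Ai et al. also cite a second convergence analysis by Pramanik and Chandra, which we have not been able to consult. Our comparisons concern the April 2026 version of [1].

The ingredients of our proof are familiar. Comparing a fitted minimizer with a true one is the basic inequality of empirical risk minimization. The factorization in (6) below is the noiseless form of a step in [1], and also appears in [9, Eq. (28)]. Passing from a descent inequality to rates is standard [10]–[12].

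Section II lists the results, and Sections III and IV fix the setting and the algorithm. Section V contains the convergence proofs, Section VI the counterexamples, and Section VII the conclusions.

## II. Main Contributions

1. We prove the corrected main theorem [Theorem 1]. The complete argument consists of Lemmas 1 and 2 and one summation. It needs no second derivatives, no smoothness constants and no bound on a random denominator.
2. We prove the logarithmic rate under a local PL condition, allowing the iterates to leave the PL region [Theorem 2]. Under the stronger coordinate-wise condition of [1], one iteration suffices [Proposition 1].
3. We show that the offset proposed in [8] restores a noise term of order $d\sigma^2$ [Proposition 2].
4. We disprove the printed bound and show that our noise term is sharp [Theorem 3], even for actual measurement statistics [Proposition 3].

## III. Problem-Setting and Assumptions

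Let $|\psi(\theta)\rangle=\prod_{j=1}^d V_j\,e^{-i\theta_jP_j/2}|\iota\rangle$, with fixed unitaries $V_j$ and Pauli operators $P_j$. The objective is
$$f(\theta)=\langle\psi(\theta)|H|\psi(\theta)\rangle,\qquad \theta\in\mathbb R^d,$$
which we take to be nonconstant. Write $f^*=\min f$ and $\Delta=f-f^*$. For the iterates $\theta^{(t)}$, write $\Delta_t=\Delta(\theta^{(t)})$.

**Assumption 1 (Spectrum).** The eigenvalues of $H$ lie in $[-\lambda_{\min},\lambda_{\max}]$, where $\lambda_{\min},\lambda_{\max}\ge0$.

Put $\Lambda=(\lambda_{\max}+\lambda_{\min})/2$ and $\lambda=\max(\lambda_{\max},\lambda_{\min})$, so that $\Lambda\le\lambda$.

**Assumption 2 (Stochastic oracle).** Given the earlier iterations and the chosen coordinate, each evaluation error has mean zero and variance at most $\sigma^2$.

The errors within one iteration need not be independent. The next assumption, of a type used in [13], is needed only for suboptimality bounds.

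**Assumption 3 (Local PL condition).** There are $r,\mu>0$ such that $\|\nabla f\|^2\ge2\mu\Delta$ wherever $\Delta\le r$.

An iterate is *$\varepsilon$-stationary* if $\mathbb E\|\nabla f(\theta^{(t)})\|^2\le\varepsilon^2$, and *$\varepsilon$-suboptimal* if $\mathbb E\Delta_t\le\varepsilon$. Under Assumptions 1 and 2, [1, Theorem 1] asserts that
$$\min_{0\le t<T}\mathbb E\|\nabla f(\theta^{(t)})\|^2\le\frac{(1+\sqrt2)\lambda d\,\Delta_0}{T}+d\sigma^2, \tag{1}$$
and hence that $\varepsilon$-stationarity is reached whenever $\sigma^2\le\varepsilon^2/(2d)$. The printed formula has $\lambda_{\max}$ in place of $\lambda$. It must be read as $\lambda$, since a shift of $H$ can make $\lambda_{\max}=0$.

## IV. Overview of Rotosolve

Write $u(s)=(\cos s,\sin s)$, and let $e_j$ be the $j$th coordinate vector.

**Lemma 1 (Sinusoidal form [2]–[5]).** *Fix $\theta$ and $j$. Put $f_0=f(\theta)$, $f_\pm=f(\theta\pm\frac\pi2e_j)$ and*
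$$v=(p,g)=\Big(f_0-\frac{f_++f_-}{2},\ \frac{f_+-f_-}{2}\Big). \tag{2}$$
*Then $f(\theta+se_j)=c+\langle v,u(s)\rangle$ for some $c$ independent of $s$. Moreover $g=\nabla_jf(\theta)$, and the amplitude $A=\|v\|$ is at most $\Lambda$.*

*Proof.* Since $e^{-isP_j/2}=\cos\frac s2\,I-i\sin\frac s2\,P_j$, the function is a quadratic form in $(\cos\frac s2,\sin\frac s2)$. It therefore has the form $c+p\cos s+g\sin s$. Evaluating at $0,\pm\pi/2$ gives (2), and the derivative at $0$ is $g$. The range has length $2A\le2\Lambda$. ∎

**Algorithm 1 (Rotosolve).** For $t=0,\dots,T-1$:

1. Draw $j$ uniformly from $\{1,\dots,d\}$.
2. Estimate $f_0,f_+,f_-$ at $\theta^{(t)}$, and form $\hat v$ by (2).
3. Choose $\hat s$ to minimize $\langle\hat v,u(s)\rangle$, breaking ties arbitrarily.
4. Set $\theta^{(t+1)}=\theta^{(t)}+\hat s\,e_j$.

This is the algorithm described in [1]. In its notation the new coordinate is $-\pi/2-\hat B$. The pseudocode there adds this value to the old coordinate, which we treat as a misprint.

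Put $\hat u=u(\hat s)$ and $w=\hat v-v$. If $\xi_0,\xi_+,\xi_-$ are the three evaluation errors, then $\|w\|^2=\frac12(\xi_0-\xi_+)^2+\frac12(\xi_0-\xi_-)^2$. Hence, given the past and $j$,
$$\mathbb Ew=0,\qquad \mathbb E\|w\|^2\le4\sigma^2. \tag{3}$$
For uncorrelated errors, the last bound improves to $2\sigma^2$.

## V. Discussion on Convergence

### A. Iteration Complexity of Rotosolve

**Key Observation.** The update minimizes a noisy *linear* function on the unit circle. It can therefore be compared with the true minimizer without being computed.

**Lemma 2 (Descent lemma).** *Under Assumptions 1 and 2,*
$$\mathbb E\Delta_{t+1}\le\mathbb E\Delta_t-\frac{\mathbb E\|\nabla f(\theta^{(t)})\|^2}{2\Lambda d}+2\sigma .$$

*Proof.* Condition on the past and on $j$, and fix a unit vector $u^*$ with $\langle v,u^*\rangle=-A$. By Lemma 1,
$$\Delta_{t+1}-\Delta_t=\ell-(A+p),\qquad \ell:=\langle v,\hat u-u^*\rangle\ge0. \tag{4}$$
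The choice of $\hat u$ gives $\langle\hat v,\hat u-u^*\rangle\le0$, and so
$$\ell\le\langle w,u^*-\hat u\rangle\le\langle w,u^*\rangle+\|w\|. \tag{5}$$
By (3), $\mathbb E\ell\le2\sigma$. Also,
$$g^2=(A-p)(A+p)\le2\Lambda(A+p). \tag{6}$$
The conditional mean of (4) is thus at most $2\sigma-(\nabla_jf)^2/(2\Lambda)$. Average over $j$ and the past. ∎

**Theorem 1 (Convergence to an $\varepsilon$-stationary point).** *Under Assumptions 1 and 2, for every $T\ge1$,*
$$\min_{0\le t<T}\mathbb E\|\nabla f(\theta^{(t)})\|^2\le\frac{2\Lambda d\,\Delta_0}{T}+4\Lambda d\sigma .$$
*In particular, if $\sigma\le\varepsilon^2/(8\Lambda d)$ and $T\ge4\Lambda d\Delta_0/\varepsilon^2$, one of these iterates is $\varepsilon$-stationary.*

*Proof.* Sum Lemma 2 over $t<T$, use $\Delta_T\ge0$, and bound the minimum by the average. ∎

This completes the proof of the main result. We turn to the companion statement, [1, Theorem 2].

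**Theorem 2 (Convergence to an $\varepsilon$-suboptimal point).** *Let Assumptions 1–3 hold and let $\Delta_0<r$. Put $\rho=\mu/(\Lambda d)$ and $\kappa=r/(r-\Delta_0)$. Then*
$$\mathbb E\Delta_T\le(1-\rho)^T\Delta_0+2\sigma(\rho^{-1}+\kappa T).$$
*Thus $\theta^{(T)}$ is $\varepsilon$-suboptimal if $T\ge\rho^{-1}\ln(2\Delta_0/\varepsilon)$ and $4\sigma(\rho^{-1}+\kappa T)\le\varepsilon$.*

*Proof.* Since $A+p\le\Delta$, inequality (6) gives $\|\nabla f\|^2\le2\Lambda d\Delta$, so $\rho\le1$. At every point,
$$\|\nabla f\|^2\ge2\mu\big(\Delta-\kappa(\Delta-\Delta_0)_+\big),$$
because the right side is nonpositive when $\Delta>r$. By (4), each step raises $\Delta$ by at most $\ell$. Hence $\mathbb E(\Delta_t-\Delta_0)_+\le2\sigma T$ for $t\le T$. Lemma 2 now gives
$$\mathbb E\Delta_{t+1}\le(1-\rho)\,\mathbb E\Delta_t+2\sigma(1+\rho\kappa T),$$
and iterating proves the claim. ∎

### B. Two Cases with a Quadratic Noise Term

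Theorem 2 of [1] is stated under a much stronger, coordinate-wise hypothesis:
$$(\nabla_jf)^2\ge2\mu_j\Delta\ \text{ for all } j \text{ wherever }\Delta\le r,\qquad \mu_j>0,\quad \mu=\textstyle\sum_j\mu_j. \tag{7}$$
It claims $\varepsilon$-suboptimality when $\sigma^2\le\varepsilon\mu/d$. Its proof tacitly assumes that the iterates stay in the PL region.

**Proposition 1.** *Under Assumptions 1 and 2 and condition (7), $\mathbb E\Delta_t\le8d\sigma^2/\mu$ for every initial point and every $t\ge1$. For uncorrelated errors, also $\mathbb E[\Delta_t\mathbf 1_{\{\Delta_t\le r\}}]\le d\sigma^2/\mu$.*

The printed noise threshold is therefore valid for uncorrelated errors and iterates that stay in the region. Without those provisos it is valid up to a factor $8$.

*Proof.* Write $A_j$ for the amplitude along coordinate $j$. If a coordinate line meets the open set $\{\Delta<r\}$, then (7) forces its minimum to equal $f^*$. Thus $(c-f^*)^2=A_j^2$ on that set. Both sides are trigonometric polynomials in $\theta$, so the identity holds everywhere. Since $c\ge f^*$, we obtain
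$$c-f^*=A_j,\qquad (\nabla_jf)^2=(2A_j-\Delta)\Delta. \tag{8}$$
On a line with $A_j>0$, apply (7) at a point where $\Delta=\min(r,2A_j)$. This gives $A_j\ge\mu_j+r/2$. By continuity that bound holds everywhere, as $A_j\equiv0$ would make $f$ constant.

Next, vary only two coordinates $x=\theta_i$ and $y=\theta_j$. By Lemma 1,
$$\Delta=c_0+\langle\alpha,u(x)\rangle+\langle\beta,u(y)\rangle+\langle u(x),Nu(y)\rangle$$
for some vectors $\alpha,\beta$ and a matrix $N$. By (8), $A_i=\|\alpha+Nu(y)\|=c_0+\langle\beta,u(y)\rangle$. Squaring and averaging over $y$ gives
$$\|\alpha\|^2+\tfrac12\|N\|_F^2=c_0^2+\tfrac12\|\beta\|^2.$$
The same holds with $\alpha$ and $\beta$ exchanged, so $\|\alpha\|=\|\beta\|$. Thus $A_i$ and $A_j$ have the same minimum, $c_0-\|\alpha\|$, on this plane. Choosing $j$ with $\mu_j\ge\mu/d$ shows that every amplitude is at least $\mu/d+r/2$.

Finally, (8) and (5) show that after any update
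$$\Delta_{t+1}=\ell=\tfrac A2\|\hat u-u^*\|^2\le\|w\|\,\|\hat u-u^*\|.$$
Hence $\Delta_{t+1}\le2\|w\|^2/A$, and (3) gives the first claim. The fitted derivative vanishes at the new point, so the true derivative there has magnitude at most $\|w\|$. If $\Delta_{t+1}\le r$, then (8) yields $(2\mu/d)\Delta_{t+1}\le\|w\|^2$, which gives the second claim. ∎

The second case modifies the algorithm. Pedrielli et al. [8] propose lowering the central value before fitting. A constant offset admits the following guarantee.

**Proposition 2.** *Under Assumptions 1 and 2, subtract $\tau>0$ from the estimate of $f_0$ in Algorithm 1. Then*
$$\min_{0\le t<T}\mathbb E\|\nabla f(\theta^{(t)})\|^2\le\frac{2(\Lambda+\tau)d\,\Delta_0}{T}+4\Big(1+\frac\Lambda\tau\Big)d\sigma^2 .$$
*For $\tau=\Lambda/5$, this gives (1) with $24d\sigma^2$ in place of $d\sigma^2$.*

*Proof.* Let $u_0=(1,0)$, and keep $\hat v$ for the unmodified estimate. The update now minimizes, over unit vectors $u$,
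$$M(u)=\langle\hat v-\tau u_0,u-u_0\rangle=\langle\hat v,u-u_0\rangle+\tfrac\tau2\|u-u_0\|^2.$$
Completing the square gives $\langle v,\hat u-u_0\rangle\le M(\hat u)+\|w\|^2/(2\tau)$. Applying the factorization (6) to $v-\tau u_0$, whose norm is at most $\Lambda+\tau$, gives
$$\mathbb EM(\hat u)\le\min_u\mathbb EM(u)\le-\frac{g^2}{2(\Lambda+\tau)}.$$
Use (3), average over $j$, and sum over $t$. ∎

### C. Comparison of Convergence Rates

| | Stated in [1] | Theorems 1 and 2 |
|---|---|---|
| Iterations to stationarity | $2(1+\sqrt2)\lambda d\Delta_0/\varepsilon^2$ | $4\Lambda d\Delta_0/\varepsilon^2$ |
| Iterations under PL | $\frac{(1+\sqrt2)\lambda d}{2\mu}\ln\frac{2\Delta_0}{\varepsilon}$ | $\frac{\Lambda d}{\mu}\ln\frac{2\Delta_0}{\varepsilon}$ |
| Noise term for the gradient | $d\sigma^2$ (false) | $4\Lambda d\sigma$ (sharp in order) |

The argument in [1] expresses the fitted minimum through estimated first and second derivatives, rationalizes a square root, and bounds the resulting random denominator. Its error is in the first step, which equates $f(\theta^{(t+1)})$ with the minimum of the *fitted* curve. These differ by the fitting error at a point selected by the same noise, and that error need not have mean zero. Inequality (5) accounts for it directly.

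## VI. Counterexamples and Sharpness

A coordinate of amplitude about $\sigma$ can be flipped by the noise. The flip changes $f$ by only $O(\sigma)$, but it can create a derivative of order $\sqrt\sigma$ along another coordinate.

**Theorem 3.** *Let $d$ be even and $0<\sigma\le1/5$. There are a one-qubit circuit with $\lambda_{\max}=\lambda_{\min}=1$, an oracle satisfying Assumption 2, and an initial point such that*
$$\mathbb E\|\nabla f(\theta^{(t)})\|^2\ge d\sigma/6\qquad\text{for all }t\ge0.$$

For $\sigma<1/6$, this contradicts (1) when $T$ is large. For $\sigma<1/12$ and $\varepsilon^2=2d\sigma^2$, no iterate is ever $\varepsilon$-stationary. Rescaling $H$ and the noise shows that the noise term of Theorem 1 is optimal within a factor $24$.

*Proof.* Choose $\gamma\in(0,\pi/8)$ with $\sin^2\gamma=\sigma/2$. Apply $d/2$ rotations about $Y$ to $|0\rangle$, followed by $d/2$ rotations about $Z$. Let $x$ and $z$ be the two sums of angles, modulo $2\pi$. For $H=-\cos\gamma\,Z-\sin\gamma\,X$, the objective is
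$$F(x,z)=-\cos\gamma\cos x-\sin\gamma\sin x\cos z. \tag{9}$$
In particular, $F(x,0)=-\cos(x-\gamma)$ and $F(x,\pi)=-\cos(x+\gamma)$. Each iteration updates $x$ or $z$ with equal probability. Define
$$S=\{(3\gamma,0)\},\qquad G=\{(\gamma,0),(-\gamma,\pi)\},\qquad B=\{(\gamma,\pi),(-\gamma,0)\}.$$
Start in $S$. The oracle adds an independent, uniformly random error $\pm\sigma$ at points of $G$, and is exact elsewhere. Since $4\gamma<\pi/2$, no shifted query from these five points lands in $G$. The transitions are as follows.

- From $S$, an $x$-update moves to $G$ and a $z$-update stays in $S$.
- From $B$, either update is exact and moves to $G$.
- From $G$, an $x$-update has $\hat v=(-1\pm\sigma,0)$ and does not move. A $z$-update has $\hat v=(-\sigma/2\pm\sigma,0)$. It adds $\pi$ to $z$ and moves to $B$ with probability $1/2$, and otherwise does not move.

Let $s_t,g_t,b_t$ be the probabilities of the three sets at time $t$. Then $b_0=0$ and $b_{t+1}=g_t/4\le1/4$, so
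$$s_{t+1}+b_{t+1}=\frac{s_t}2+\frac{g_t}4\ge\frac{1-b_t}4\ge\frac3{16}.$$
Also $s_0=1$. On $S\cup B$ we have $(\partial_xF)^2=\sin^22\gamma=\sigma(2-\sigma)$. Therefore
$$\mathbb E\|\nabla f(\theta^{(t)})\|^2\ge\frac3{16}\cdot\frac d2\cdot\sigma(2-\sigma)\ge\frac{d\sigma}6.\qquad∎$$

The effect does not depend on a specially designed oracle.

**Proposition 3.** *Let $d$ be even, $n\ge1$ and $\sigma=n^{-1/2}$. There are a two-qubit circuit, a $\pm1$-valued observable and an initial point such that Rotosolve, using averages of $n$ fresh shots, satisfies $\mathbb E\|\nabla f(\theta^{(t)})\|^2\ge6\cdot10^{-6}\,d\sigma$ for all $t\ge0$. The same holds for independent $\mathcal N(0,\sigma^2)$ errors.*

*Proof.* Use (9) with $b=\sin\gamma=\sqrt\sigma/10$. Add an idle qubit with $\langle Z\rangle=1/2$ and measure $H\otimes Z$, so that $f=F/2$. Starting at $x=\pi/2$ settles the case $t=0$.

One shot has variance $1-f^2\ge3/4$ and fourth central moment $(1-f^2)(1+3f^2)\le3(1-f^2)^2$. In both noise models, the three errors are therefore independent, with variances in $[\frac34\sigma^2,\sigma^2]$ and nonpositive fourth cumulants.

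Condition on the past and on the next update being a $z$-update. Let $z'$ be its result, and put $Q=\cos z'$. At the new point,
$$\partial_xF=\cos\gamma\sin x-bQ\cos x.$$
We claim that $\mathbb E(\partial_xF)^2\ge0.0096\,b^2$. If $|\sin x|\ge2b$, this follows from $|\partial_xF|\ge b/2$. Otherwise $\cos^2x\ge0.96$ and $A\le b^2=\sigma/100$, and it suffices to show $\operatorname{Var}Q\ge1/100$.

For the unit vector $a=(-\cos z,\sin z)$ we have $\langle a,\hat v\rangle=\|\hat v\|Q$. Put $W=\langle a,w\rangle$ and $\nu^2=\mathbb EW^2$. By (2), the squared coefficients of the three errors in $W$ sum to $a_1^2+\frac12$. Hence $\nu\ge0.6\sigma$, which gives
$$A\le\nu/60,\qquad \mathbb E\|\hat v\|\le A+\sqrt2\sigma\le2.4\nu.$$
Fourth cumulants add, so $\mathbb EW^4\le3\nu^4$. Hölder's inequality then gives $\mathbb E|W|\ge\nu/\sqrt3$. Using $W=\|\hat v\|Q-\langle a,v\rangle$ and Cauchy–Schwarz,
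$$\operatorname{Cov}(W,Q)\ge\mathbb E\big[\|\hat v\|Q^2\big]-A\ge\frac{(\mathbb E|W|-A)^2}{\mathbb E\|\hat v\|}-A\ge\frac\nu{10}.$$
Thus $\operatorname{Var}Q\ge1/100$, proving the claim. A $z$-update has probability $1/2$, and $\|\nabla f\|^2\ge\frac d8(\partial_xF)^2$. The bound follows. ∎

For $\Lambda=1$, Theorem 1 and Proposition 3 show that $\Theta(d^2/\varepsilon^4)$ shots per evaluation are sufficient and, in the worst case over circuits, necessary for $\varepsilon$-stationarity. Inequality (1) would have allowed $O(d/\varepsilon^2)$.

**Remark.** Theorem 2 of [1] also fails if read literally. Take $f=-\cos\theta$, which satisfies (7) with $r=0.2$ and $\mu=0.9$. Let $\theta^{(0)}=0.1$ and $0<\sigma\le0.1$. Let the oracle be exact except at $0$ modulo $2\pi$. There, its error is $1.1$ with probability $q=\sigma^2/(1.21+\sigma^2)$, and $-\sigma^2/1.1$ otherwise. This error has mean zero and variance $\sigma^2$.

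Then $\theta^{(1)}=0$. The iterate jumps from $0$ to $\pi$ with probability $q$, and always returns on the next step. Hence $\mathbb E\Delta_t\ge2q(1-q)\ge1.6\sigma^2$ for all $t\ge2$. This violates both the printed recursion, which gives $\mathbb E\Delta_2\le\sigma^2/(1+\sqrt2)$, and the printed conclusion with $\varepsilon=\sigma^2/\mu$. A constant larger than $1$ is therefore needed in the first bound of Proposition 1.

## VII. Conclusions

The convergence of randomized Rotosolve follows from two inequalities: (5) bounds the cost of the noise, and (6) bounds the gain of an exact step. They recover both iteration counts of [1] with smaller constants. The worst-case noise floor for the squared gradient is $\Theta(\Lambda d\sigma)$, and a constant offset in the central evaluation lowers it to $O(d\sigma^2)$. Our lower bounds use an observable that depends on $\sigma$. They leave open the small-noise behavior for a fixed circuit and observable.
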